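# Low frequencies of bosons with random symplectic signs, with applications to spin glasses and diluted antiferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequencies of a stable bosonic system cannot in general be read off from the spectrum of its stability matrix $h$. We show that they can be counted from static data when the symplectic form carries an independent random sign at each site. For arbitrary $h>0$, a self-consistent mass determines the mean smoothed counting function up to universal factors. If $h$ has spectral dimension $s$ and its local susceptibilities are comparable, the integrated density of frequencies is of order $\omega^{2s/(4-s)}$, $\omega^2\log(1/\omega)$ or $\omega^s$, according as $s<2$, $s=2$ or $s>2$. The random matrix model of Lueck, Sommers and Zirnbauer has $s=1$. For linear spin waves in $d$ dimensions we obtain these laws, with $s=d$, as lower bounds for finite-range Heisenberg spin glasses with symmetric couplings, and as two-sided bounds for antiferromagnets diluted to any concentration above the percolation threshold. Exact amplitudes are found for the Mattis glass in $d\ge2$ and for the bond-diluted square-lattice antiferromagnet.

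## I. Introduction

Small oscillations around a stable state are governed by two matrices: the stability matrix $h$, whose eigenvalues are called stiffnesses, and the symplectic form. The stiffnesses belong to statics. The frequencies, which become boson energies on quantization, depend on how the two matrices are placed relative to each other.

Lueck, Sommers and Zirnbauer [1] asked which features of the frequency spectrum of a disordered system are universal, and what part symmetry plays in them. They solved the model in which $h$ is a Wishart matrix, and found a density of frequencies diverging as $\omega^{-1/3}$. The same power occurs in a system that looks quite different, the Heisenberg spin glass chain [2].

Gurarie and Chalker [3] review what is expected for random magnets without net magnetization. Hydrodynamics [4, 5] predicts linearly dispersing spin waves, and hence a density $\omega^{d-1}$. This should be correct above the critical dimension $d=2$ and fail otherwise. For the unfrustrated Mattis glass, approximate calculations give a density $\omega\log(1/\omega)$ in $d=2$ [6]. For the diluted square-lattice antiferromagnet, the expansion in the number of vacancies diverges logarithmically at low frequency [5, 7]. The chain is understood through its relation to the band edge of the Anderson model [8], but we know of no proof of these laws in $d\ge2$.

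The present paper traces the random matrix law and the magnetic laws to a common source, a random sign in the symplectic form.

To formulate the model, take $N$ sites $x$, each with coordinates $(q_x,p_x)$. Let $J_x$ act as $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ at site $x$ and as zero elsewhere. Let $h\ge0$ be any real symmetric $2N\times2N$ matrix, and put

$$J_\sigma=\sum_x\sigma_xJ_x,\qquad \sigma_x=\pm1\ \text{ independent and fair}.\tag{1.1}$$

The generator $hJ_\sigma$ has eigenvalues $\pm i\omega_j$ with $\omega_j\ge0$, $j=1,\dots,N$. We write $\mathcal N(\omega)$ for the number of $\omega_j<\omega$.

Equivalently, one may keep the standard symplectic form and require the law of $h$ to be invariant under time reversal $p_x\mapsto-p_x$ at each site separately. The measure of [1] has this symmetry. So does every $h=vv^t$ in which $v$ has independent symmetric entries, however sparse or inhomogeneous. In a spin glass the signs are supplied by gauge invariance (Sect. IV B).

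Our results are expressed through a matrix $w\ge0$, the *self-consistent mass*, which solves

$$w=\omega^2\,\mathcal S(M),\qquad M=(h+w)^{-1},\qquad \mathcal S(M)=\sum_xJ_xMJ_x^t .\tag{1.2}$$

The signs do not appear in this equation. The matrix $\mathcal S(M)$ depends only on the diagonal $2\times2$ blocks $M_{xx}$, the local susceptibilities. A solution exists for every $h>0$ (Sect. II).

We now summarize the results. The first is proved in Sect. III A and assumes neither locality nor homogeneity.

**Theorem 1.** *For each integer $k\ge1$ there is a constant $C_k$ such that, for all $N$, all $h>0$ and all $\omega>0$,*

$$C_k^{-1}\operatorname{Tr}(wM)^k\ \le\ \mathbb E\sum_{j=1}^N\Big(\frac{\omega^2}{\omega^2+\omega_j^2}\Big)^k\ \le\ C_k\operatorname{Tr}(wM)^k .\tag{1.3}$$

Thus squared frequencies in units of $\omega^2$ are counted like stiffnesses in units of $w$. In Sect. III B we show that the correspondence becomes exact when the soft modes carry a small fraction of each local susceptibility. Let $n_-$ denote the number of negative eigenvalues.

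**Theorem 2.** *Given an integer $k\ge1$ and $0<\delta\le1/100$, there is $\alpha>0$ with the following property. Let $h,w\ge0$ satisfy $h+w>0$ and (1.2), and suppose that $(MwM)_{xx}\le\alpha M_{xx}$ for all $x$. Then*

$$n_-\big(h-(1-20\delta)w\big)-r\ \le\ \mathcal N(\omega)\ \le\ n_-\big(h-(1+20\delta)w\big)+r,\tag{1.4}$$

*where $r\ge0$ and $\mathbb E\,r\le\delta\operatorname{Tr}(wM)^k$.*

Next consider a sequence $h_N\ge0$ whose stiffness distribution $N^{-1}n_-(h_N-\lambda)$ converges weakly to $D(\lambda)$. Define $g$ and $\lambda_\omega$ by

$$g(\lambda)=\frac12\int\frac{dD(t)}{t+\lambda},\qquad \lambda_\omega=\omega^2g(\lambda_\omega).\tag{1.5}$$

Statements about the integrated density $\nu(\omega)$ refer to both the lower and the upper limit of $N^{-1}\mathbb E\,\mathcal N(\omega)$ as $N\to\infty$. The symbols $\asymp$ (bounded ratio) and $\sim$ (ratio tending to one) refer to small $\omega$ or $\lambda$. Put

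$$f_s(\omega)=\begin{cases}\omega^{2s/(4-s)},&0<s<2,\\ \omega^2\log(1/\omega),&s=2,\\ \omega^s,&s>2.\end{cases}\tag{1.6}$$

**Corollary 3.** *Suppose that $D(\lambda)\asymp\lambda^{s/2}$.*

*(a) Suppose there is a constant $K$ such that, for each small $\lambda$ and all large $N$, every block $(h_N+\lambda)^{-1}_{xx}$ lies between $g(\lambda)/K$ and $Kg(\lambda)$. Then $\nu(\omega)\asymp f_s(\omega)$.*

*(b) Suppose that these blocks are scalar and independent of $x$ for all $\lambda>0$, that $s\ge2$, and that $D(\lambda)\sim c\lambda^{s/2}$. Then $\nu(\omega)\sim D(\lambda_\omega)$.*

The model of [1] and the spin glass chain with couplings $\pm1$ both have $s=1$, which explains their common exponent. The Mattis glass on $\mathbb Z^d$ has energy $-\sum_{x\sim y}\sigma_x\sigma_yS_x\cdot S_y$ and $h=-\Delta\otimes1_2$. For it, part (b) gives

$$\nu(\omega)\sim\frac{\omega^2\log(1/\omega)}{4\pi^2}\quad(d=2),\qquad \nu(\omega)\sim\frac{2\,g(0)^{d/2}}{(4\pi)^{d/2}\,\Gamma(1+d/2)}\,\omega^d\quad(d\ge3).\tag{1.7}$$

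Sect. IV treats frustrated spin glasses, with energy $-\sum\mathcal J_{xy}S_x\cdot S_y$ for unit vectors $S_x\in\mathbb R^3$. Call a measurable choice of a local minimum *covariant* if replacing $\mathcal J_{xy}$ by $\sigma_x\sigma_y\mathcal J_{xy}$ replaces $S_x$ by $\sigma_xS_x$, up to the $\mathrm O_3$ symmetry of each connected component. Ground states can always be chosen in this way. Covariance is automatic when the ground state is unique up to symmetry.

**Theorem 4.** *On the tori $(\mathbb Z/\ell\mathbb Z)^d$, $d\ge1$, let the couplings be independent and symmetric, with uniformly bounded range and first absolute moments. Then the spin waves around any covariantly chosen local minimum satisfy $\nu(\omega)\ge cf_d(\omega)$ for some $c>0$ and all small $\omega$.*

In particular, the hydrodynamic law $\nu\asymp\omega^d$ is false for the Edwards–Anderson Heisenberg model in $d\le2$.

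Sect. V treats the Heisenberg antiferromagnet with unit exchange on the infinite cluster $\mathcal C$ of Bernoulli percolation, linearized at the Néel state. Here $\nu$ is counted per site of $\mathbb Z^d$. Let $L$ be the graph Laplacian of $\mathcal C$ and let $\theta=\mathbb P(0\in\mathcal C)$. The walk generated by $-L$ scales to the diffusion generated by $\mathsf D\Delta$, and $\bar a=\theta\mathsf D$ is the conductivity. The staggered indicator of the cluster and its variance per site are

$$\xi_x=(-1)^{x_1+\dots+x_d}\,1_{x\in\mathcal C},\qquad \kappa^2=\sum_x\operatorname{Cov}(\xi_0,\xi_x).$$

**Theorem 5.** *Let $d\ge2$ and $p_c<p<1$.*

*(a) For site or bond dilution, $\nu(\omega)\asymp f_d(\omega)$.*

*(b) For bond dilution in $d=2$, one has $0<\kappa^2<\infty$ and*

$$\nu(\omega)\sim\frac{\kappa^2}{4\pi^2\bar a^2}\,\omega^2\log(1/\omega).\tag{1.8}$$

All of these results concern counting functions in the harmonic approximation. We do not treat level correlations, and we prove no matching upper bound in Theorem 4.

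The tools have the following origins. Equation (1.2) is the self-consistent Born equation at imaginary frequency. It is known in free probability as the equation of an operator-valued semicircle law [9], and it is a simpler relative of the coherent potential approximation for bosons [10]. Our upper bounds use the noncommutative Khintchine inequality [11]. As an inequality for random series, (1.3) is close to the results of Pisier and Ricard and of Cadilhac [12], which use a decomposition into rows and columns where we use (1.2). Sharp comparisons with free models under other hypotheses are given in [13]. Writing a potential as a divergence, as in Sect. V, is a standard device [14].

## II. Stable motions with random signs

The number $n_-(A)$ is the largest dimension of a subspace on which the Hermitian form $A$ is negative. It decreases when $A$ increases, and a perturbation of rank $r$ changes it by at most $r$. Moreover,

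$$n_-(C^*AC)\le n_-(A),\qquad n_-(A+A')\le n_-(A)+n_-(A').\tag{2.1}$$

Put $E_x=iJ_x$ and $\Sigma=\sum_x\sigma_xE_x$. For $h>0$ the matrix $h^{-1/2}\Sigma h^{-1/2}$ has eigenvalues $\pm1/\omega_j$. Hence

$$\mathcal N(\omega)=n_-(h-\omega\Sigma).\tag{2.2}$$

The formula extends to $h\ge0$ by applying it to $h+\epsilon$ and letting $\epsilon$ decrease to zero.

For $h>0$, the map $w\mapsto\omega^2\mathcal S((h+w)^{-1})$ sends the compact convex set $0\le w\le\omega^2\mathcal S(h^{-1})$ into itself. By Brouwer's theorem, (1.2) has a solution. It is unique [9], although we do not need this.

Now let the $E_x$ be arbitrary Hermitian matrices, let $M>0$, and define

$$A_x=\omega M^{1/2}E_xM^{1/2},\qquad T=\sum_x\sigma_xA_x,\qquad V=\mathbb E\,T^2=\sum_xA_x^2 .\tag{2.3}$$

For any such series of Hermitian matrices,

$$\operatorname{Tr}V^k\le\mathbb E\operatorname{Tr}T^{2k}\le(2k-1)!!\,\operatorname{Tr}V^k .\tag{2.4}$$

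The first inequality is Jensen's. The second is the noncommutative Khintchine inequality [11].

For an orthogonal projection $\Pi$, put $\Theta=\sum_xA_x\Pi A_x$. Then $0\le\Theta\le V$ and $\operatorname{Tr}\Theta=\operatorname{Tr}\Pi V$. Orthogonality of the variables $\sigma_x$, and of the products $\sigma_x\sigma_y$ with $x<y$, gives

$$\mathbb E\|\Pi T\Pi\|_{\rm HS}^2=\operatorname{Tr}\Pi\Theta,\qquad \mathbb E\|\Pi(T^2-V)\Pi\|_{\rm HS}^2\le2\sum_{x,y}\|\Pi A_xA_y\Pi\|_{\rm HS}^2=2\operatorname{Tr}\Theta^2 .\tag{2.5}$$

## III. Frequencies from stiffnesses

In this section $M=(h+w)^{-1}$ and $B=M^{1/2}wM^{1/2}$. Thus $0\le B\le1$, $\operatorname{Tr}B^k=\operatorname{Tr}(wM)^k$, and

$$M^{1/2}(h-\omega\Sigma)M^{1/2}=1-B-T.\tag{3.1}$$

Equation (1.2) says exactly that $V=B$. It therefore rescales the problem so that the random part has variance at most one, however small the stiffnesses are.

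### A. Comparison with universal constants

We prove (1.3) under weaker assumptions: $h,w\ge0$, $h+w>0$, and

$$K^{-1}w\le\omega^2\mathcal S(M)\le Kw\tag{3.2}$$

for some $K\ge1$. The constant then depends on $k$ and $K$. Condition (3.2) means $B/K\le V\le KB$.

We may assume $h>0$. Otherwise replace $(h,w)$ by $(h+\epsilon w,(1-\epsilon)w)$, which leaves $M$ unchanged, and let $\epsilon\to0$.

By (3.1), the numbers $\pm\omega/\omega_j$ are the eigenvalues of $T_*=(1-B)^{-1/2}T(1-B)^{-1/2}$. Let $\phi(X)$ be the sum of $\min(1,t)^{2k}$ over the singular values $t$ of $X$. It suffices to compare $\mathbb E\,\phi(T_*)$ with $\operatorname{Tr}B^k$.

For the lower bound, note that $(1-B)^{1/2}$ is a contraction, so $\phi(T_*)\ge\phi(T)$. For $R\ge1$ and $t\ge0$,

$$t^{2k}\le R^k\min(1,t)^{2k}+t^{2k+2}/R .$$

Sum this over the singular values of $T$, and use (2.4) and $V\le K$. This gives

$$\operatorname{Tr}V^k\le R^k\,\mathbb E\,\phi(T)+\frac{(2k+1)!!\,K}{R}\operatorname{Tr}V^k .$$

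The choice $R=2K(2k+1)!!$ yields $\mathbb E\,\phi(T_*)\ge\frac12(RK)^{-k}\operatorname{Tr}B^k$.

For the upper bound, let $P$ be the spectral projection of $B$ onto $[0,1/2]$. The rank of $T_*-PT_*P$ is at most $2\operatorname{Tr}(1-P)\le2^{k+1}\operatorname{Tr}B^k$. The singular values of $PT_*P$ are at most twice those of $T$. Hence

$$\phi(T_*)\le2^{k+1}\operatorname{Tr}B^k+4^k\operatorname{Tr}T^{2k},$$

and (2.4) completes the proof of Theorem 1. ∎

### B. Exact counting

The idea is to eliminate the stiff modes, for which $B\approx0$. This replaces $1-B-T$ on the soft modes by $1-B-T^2$, which is close to $1-2B$.

For use in Sect. V we prove slightly more than Theorem 2:

$$\text{the bounds (1.4) hold for } n_-(h+tw-\omega\Sigma),\ \text{for all } |t|\le\delta.\tag{3.3}$$

Let $\Pi$ be the spectral projection of $B$ onto $(\epsilon,1]$, where $0<\epsilon\le\delta$, and let $\Pi'=1-\Pi$. Then $\operatorname{Tr}\Pi\le\epsilon^{-k}\operatorname{Tr}B^k$. Since $\Pi\le B/\epsilon$, the hypothesis gives

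$$\Theta\le\epsilon^{-1}\omega^2M^{1/2}\mathcal S(MwM)M^{1/2}\le\alpha B/\epsilon\le\alpha/\epsilon .$$

Consider the three matrices

$$Z_1=\Pi T\Pi,\qquad Z_2=\Pi(T^2-B)\Pi,\qquad Z_3=\Pi'T\Pi' ,$$

and let $r_0$ be the total number of their eigenvalues of modulus greater than $\delta$. Apply (2.5) to $Z_1$ and $Z_2$. Apply (2.4), with $k+1$ in place of $k$, to $Z_3$, whose variance is at most $\Pi'B$. By Markov's inequality,

$$\mathbb E\,r_0\le\Big(\frac{3\alpha}{\delta^2\epsilon^{k+1}}+\frac{(2k+1)!!\,\epsilon}{\delta^{2k+2}}\Big)\operatorname{Tr}B^k .$$

Choose first $\epsilon$ and then $\alpha$ so that the bracket is at most $\delta/2$.

Put $X=\Pi'T\Pi$. After a perturbation of rank at most $r_0$, the matrix $1-B+tB-T$ is within $3\delta$ in norm of

$$H_0=\begin{pmatrix}1-B&-X^*\\-X&1\end{pmatrix}\quad\text{on }\operatorname{Ran}\Pi\oplus\operatorname{Ran}\Pi' .$$

The number $n_-(H_0\pm3\delta)$ equals that of the Schur complement

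$$1-B\pm3\delta-X^*X/(1\pm3\delta)\quad\text{on }\operatorname{Ran}\Pi .$$

Here $X^*X=B+Z_2-Z_1^2$. After a second perturbation of rank at most $r_0$, the Schur complement is therefore within $8\delta$ of $1-2B$. Counting eigenvalues of $B$, we obtain

$$\#\{B>\tfrac12+4\delta\}-2r_0\le n_-(h+tw-\omega\Sigma)\le\#\{B>\tfrac12-4\delta\}+2r_0 .$$

Finally, $n_-(h-uw)=\#\{B>1/(1+u)\}$ for $u>0$. This proves (3.3) with $r=2r_0$. ∎

### C. The role of the spectral dimension

We turn to Corollary 3. The function $g(\lambda)$ is of order $\lambda^{s/2-1}$, $\log(1/\lambda)$ or $1$ in the three cases of (1.6). Hence $\lambda_\omega^{s/2}\asymp f_s(\omega)$.

In case (a), the scalar $w=\lambda_\omega$ satisfies (3.2). For $2k>s$,

$$N^{-1}\operatorname{Tr}B^k\longrightarrow\int\Big(\frac{\lambda_\omega}{\lambda_\omega+t}\Big)^kdD(t)\asymp f_s(\omega).$$

The upper bound in (1.3) gives $\nu\le Cf_s$.

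Apply this bound on dyadic intervals, using $f_s(R\omega)\le R^sf_s(\omega)$ for $R\ge1$. It shows that the frequencies above $R\omega$ contribute at most $CR^{s-2k}f_s(\omega)+C\omega^{2k}$ per site to the middle term of (1.3). For a large fixed $R$, the lower bound in (1.3) then gives $\nu(R\omega)\ge cf_s(\omega)$. This proves (a).

In case (b), write the diagonal blocks as $g_N(\lambda)1_2$. The positive root of $\lambda=\omega^2g_N(\lambda)$ solves (1.2) exactly and converges to $\lambda_\omega$. The ratio of $(MwM)_{xx}$ to $M_{xx}$ is $-\lambda g_N'/g_N$. As $N\to\infty$ it converges to

$$\frac1{2g(\lambda)}\int\frac{\lambda\,dD(t)}{(t+\lambda)^2},\qquad\lambda=\lambda_\omega .$$

This tends to zero with $\omega$. Indeed, for $s>2$ the integral tends to zero, and for $s=2$ it is bounded while $g$ diverges. Thus Theorem 2 applies with arbitrarily small $\delta$, which proves (b). ∎

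For the model of [1], scaled to have bounded spectrum, $D$ is the Marchenko–Pastur law with a hard edge, so $s=1$. By orthogonal invariance the diagonal resolvent blocks converge uniformly, and (a) applies conditionally on $h$.

For the Mattis glass, $D(\lambda)\sim2(\lambda/4\pi)^{d/2}/\Gamma(1+d/2)$. In $d=2$ one has $g(\lambda)\sim(4\pi)^{-1}\log(1/\lambda)$. These two facts give (1.7). From now on $g$, $g_N$ and $\lambda_\omega$ refer to the lattice Laplacian.

## IV. Goldstone modes

### A. A general lower bound

Consider fields with $b$ components on a torus of $N=\ell^d$ sites. Let $L_a$ be the form $\sum_ea_e|\nabla_e\varphi|^2$, summed over nearest-neighbor edges.

**Lemma 6.** *Suppose the weights $a_e\ge0$ have average at most $a_0$. Let each $E_x$ be Hermitian and act at site $x$ only, with $\|E_x\|\le1$ and $\sum_x\operatorname{Tr}E_x^2\ge\beta bN$, where $\beta>0$. There is $c=c(d,b,a_0,\beta)>0$ such that*

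$$\mathbb E\,n_-(L_a-\omega\Sigma)\ge cNf_d(\omega)$$

*for $\omega\le c$ and $\ell\ge\ell_0(\omega,d,b,a_0,\beta)$.*

*Proof.* Use (2.3) with $M=(\lambda-\Delta)^{-1}\otimes1_b$, where $\lambda=\omega^2g_N(\lambda)$. Then $V=\lambda M^{1/2}(\sum_xE_x^2)M^{1/2}\le1$. Let $\Pi$ project onto the modes with $-\Delta\le\lambda$. Its rank $n$ is at least $cNf_d(\omega)$. Translation invariance of $\Pi M$ gives

$$\operatorname{Tr}\Pi V\ge\beta n/2,\qquad\Theta\le\frac{\omega^2n}{bN\lambda}\,M .$$

The matrix $Y=\Pi T^2\Pi$ satisfies $\mathbb E\operatorname{Tr}Y\ge\beta n/2$, and (2.5) gives $\mathbb E\operatorname{Tr}Y^2\le3n$. By the Cauchy–Schwarz inequality, $Y$ has on average at least $\beta^2n/48$ eigenvalues above $\beta/4$.

Put $\hat h=M^{1/2}L_aM^{1/2}$ and $Y'=\Pi(\hat h+T\hat hT)\Pi$. All edges of the torus are equivalent, so $\operatorname{Tr}L_a\Phi\le a_0\operatorname{Tr}(-\Delta\Phi)$ for every nonnegative function $\Phi$ of $\Delta$. Since $\operatorname{Tr}M=bN\lambda/\omega^2$, it follows that

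$$\mathbb E\operatorname{Tr}Y'=\operatorname{Tr}\hat h\Pi+\operatorname{Tr}\hat h\Theta\le2a_0n .$$

Thus $Y'$ has on average at most $\beta^2n/96$ eigenvalues above $A=192a_0/\beta^2$. There is consequently a subspace of $\operatorname{Ran}\Pi$, of mean dimension at least $\beta^2n/96$, on which $Y>\beta/4$ and $Y'\le A$ as forms.

With $K=2A/\beta$, the form

$$\sum_\pm\Pi(1\pm T)(\hat h\mp KT)(1\pm T)\Pi=2Y'-4KY$$

is negative on that subspace. By (2.1), its dimension is at most $n_-(L_a-K\omega\Sigma)+n_-(L_a+K\omega\Sigma)$. The two terms have the same expectation. Rescaling $\omega$ finishes the proof. ∎

### B. Frustrated spin glasses

Let $S$ be the chosen minimum and $h\ge0$ its Hessian. The symplectic form on tangent vectors is $\sum_xS_x\cdot(u_x\times u_x')$.

Take fair signs $\sigma_x$ independent of the couplings. The couplings $\sigma_x\sigma_y\mathcal J_{xy}$ have the same law as $\mathcal J_{xy}$. The map $S_x\mapsto\sigma_xS_x$ identifies the two energy functions, and it multiplies the symplectic form at $x$ by $\sigma_x$. By covariance, the frequencies of the spin glass therefore have the law of those of $hJ_\sigma$, with $\sigma$ independent of $h$.

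We use test vectors $u_x=\varphi_x\times S_x$ with $\varphi_x\in\mathbb R^3$. On them the symplectic form at $x$ is $S_x\cdot(\varphi_x\times\varphi_x')$. The associated Hermitian $3\times3$ matrix $E_x$ has eigenvalues $0,\pm1$.

Suppose first that all $\varphi_x$ are parallel to one axis. Rotating each $S_x$ by $t\varphi_x$ changes $S_x\cdot S_y$ only through the difference of the two angles. Hence

$$\langle u,hu\rangle\le\sum|\mathcal J_{xy}|\,|\varphi_x-\varphi_y|^2 .$$

A general field is a sum of three such fields. Since $h\ge0$, the same bound holds for it with a factor $3$.

Join each coupled pair by a shortest lattice path. The bound becomes $\langle u,hu\rangle\le\langle\varphi,L_a\varphi\rangle$, with weights of bounded expectation. With probability at least $1/2$ their average is below a fixed $a_0$. On this event, (2.1), (2.2) and Lemma 6 with $b=3$ and $\beta=2/3$ prove Theorem 4. ∎

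## V. The diluted antiferromagnet

After reversing the spins of one sublattice, the stability matrix is $L\otimes1_2$ and the symplectic signs are the $\xi_x$. Hold the spins outside a cube $\Lambda$ fixed. By (2.2),

$$\mathcal N(\omega)=n_-\big((L-\omega\xi)_\Lambda\big)+n_-\big((L+\omega\xi)_\Lambda\big),\tag{5.1}$$

where the subscript restricts a form to functions supported in $\Lambda$. These forms are real, so real test functions suffice.

Cutting a large cube into cubes of side $\ell$ is a perturbation of rank $O(1/\ell)$ per site. Hence the limit $\nu(\omega)$ exists, and it differs from its finite-volume version by $O(1/\ell)$, uniformly in $\omega$. The same holds for the comparison operators below, and for periodic boundary conditions.

The signs are now deterministic. The disorder lies in which sites belong to $\mathcal C$, and it is correlated with $L$.

### A. Input from percolation theory

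Let $\pi(x)$ be a point of $\mathcal C$ nearest to $x$, with ties broken by a translation-invariant rule. Let $\rho_x$ be the largest of $|\pi(x)-x|$ and the graph distances in $\mathcal C$ from $\pi(x)$ to $\pi(y)$, $y\sim x$. Put $\tilde L=\deg^{-1/2}L\deg^{-1/2}$. We use three known facts for $p>p_c$. The first two hold for both site and bond percolation.

**(P1)** The variable $\rho_0$ has finite moments of all orders. So does the radius of the cluster of the origin, on the event that it is finite [15].

**(P2)** The variable $X_x=1_{x\in\mathcal C}\sup_{t>0}t^{d/2}e^{-t\tilde L}(x,x)$ has finite moments of all orders [16].

**(P3)** For bond percolation and each $\delta>0$, there are a constant $C$ and random times $t_y$, with stretched exponential tails uniformly in $y$, such that

$$\Big|e^{-tL}(x,y)-\frac{e^{-|x-y|^2/4\mathsf Dt}}{\theta\,(4\pi\mathsf Dt)^{d/2}}\Big|\le C\,t^{-(d+1)/2+\delta}e^{-|x-y|^2/Ct}$$

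for $x,y\in\mathcal C$ and $t\ge\max(t_y,|x-y|)$ [17].

Below, $\|\cdot\|$ is the $\ell^2$ norm and $\|\cdot\|_m$ is the $L^m(\mathbb P)$ norm. For a random field, $\|\cdot\|_m$ includes a supremum over sites or edges.

Write $1_{x\in\mathcal C}=1-\sum_{j\ge0}\zeta^j_x$, where $\zeta_x^j$ indicates that the cluster of $x$ has radius $j$ in the maximum norm. A vacant site has radius zero. The field $\zeta^j$ splits into $O((j+1)^d)$ families of independent variables. Apply the Marcinkiewicz–Zygmund inequality to each family and sum over $j$ using (P1). For summable deterministic coefficients and $m\ge2$, this gives

$$\Big\|\sum_xc_x(\xi_x-\mathbb E\xi_x)\Big\|_m\le C_m\|c\| .\tag{5.2}$$

The contribution of the terms $j>j_0$ to the constant tends to zero as $j_0\to\infty$. The same decomposition shows that the series for $\kappa^2$ converges absolutely.

For $0<\mu\le1$ put $v^\mu=(\mu-\Delta)^{-1}\xi$. Its mean is bounded uniformly in $\mu$, because $\mathbb E\xi$ is an eigenfunction of $-\Delta$ with eigenvalue $4d$. The kernel $G_\mu=(\mu-\Delta)^{-1}\delta_0$ satisfies $\|\nabla G_\mu\|^2+\mu\|G_\mu\|^2=g(\mu)$. Thus (5.2) gives

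$$\|\nabla v^\mu\|_m\le C_m\sqrt{g(\mu)},\qquad\|\mu v^\mu\|_m\le C_m\sqrt{\mu g(\mu)} .\tag{5.3}$$

### B. Two estimates for quadratic forms

No independence is assumed in the next lemma.

**Lemma 7.** *(i) For any random potential $W\ge0$ and any $\lambda>0$,*

$$\mathbb E\,n_-\big((L+\lambda-W)_\Lambda\big)\le C|\Lambda|\,\lambda^{d/2}\,(\|W\|_{2d}/\lambda)^d .$$

*(ii) For any bounded random field $v$ on $\mathbb Z^d$ and any $\eta>0$, there is $W\ge0$ with $\|W\|_{2d}\le C\eta^{-1}\omega^2\|\nabla v\|_{8d}^2$ such that, for all finitely supported $\psi$ on $\mathcal C$,*

$$\omega\Big|\sum_{x\in\mathbb Z^d}(\Delta v)_x\,\psi(\pi(x))^2\Big|\le\eta\langle\psi,L\psi\rangle+\langle\psi,W\psi\rangle .$$

*Both statements also hold on the full lattice, with $L=-\Delta$ and $\pi(x)=x$.*

*Proof.* (i) Put $U=2d\,W1_\Lambda$. Since $1\le\deg\le2d$, the number in question is at most $n_-(\tilde L+\lambda-U)$. By the Birman–Schwinger principle and the Lieb–Thirring trace inequality [18], this is at most

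$$\operatorname{Tr}\big(U^{1/2}(\tilde L+\lambda)^{-1}U^{1/2}\big)^d\le\sum_{x\in\mathcal C}U_x^d\,(\tilde L+\lambda)^{-d}(x,x).$$

Integrating the heat kernel gives $(\tilde L+\lambda)^{-d}(x,x)\le CX_x\lambda^{-d/2}$. Now use (P2) and the Cauchy–Schwarz inequality.

(ii) Sum by parts, and expand each difference $\psi(\pi(x))^2-\psi(\pi(y))^2$ along a shortest path in $\mathcal C$. That path stays within distance $2\rho_x$ of $x$. The total coefficient of an edge $\{z,z'\}$ is therefore at most $\min(F_z,F_{z'})$, where

$$F_z=\sum_x1\{|x-z|\le2\rho_x\}\sum_{y\sim x}|v_x-v_y| .$$

By (P1) and Hölder's inequality, $\|F\|_{4d}\le C\|\nabla v\|_{8d}$. Moreover,

$$\omega\min(F_z,F_{z'})\,|\psi_z^2-\psi_{z'}^2|\le\eta(\psi_z-\psi_{z'})^2+\frac{\omega^2}{2\eta}\big(F_z^2\psi_z^2+F_{z'}^2\psi_{z'}^2\big).$$

Sum over the edges and take $W=d\,\omega^2F^2/\eta$. ∎

### C. Order of magnitude

*Upper bound.* Take $\lambda=\lambda_\omega$. In the identity $\langle\psi,\xi\psi\rangle=\sum_x\xi_x\psi(\pi(x))^2$, substitute $\xi=-\Delta v^\lambda+\lambda v^\lambda$.

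For the first term, Lemma 7(ii) with $\eta=1/2$ and (5.3) give a potential of norm $O(\omega^2g(\lambda))=O(\lambda)$. The second term, multiplied by $\omega$, is bounded by the potential $z\mapsto\omega\lambda\sum_{\pi(x)=z}|v^\lambda_x|$. By (P1) and (5.3), its norm is $O(\omega\sqrt{\lambda g(\lambda)})=O(\lambda)$. Hence

$$L\pm\omega\xi\ge\tfrac12(L+\lambda-W),\qquad\|W\|_{2d}\le C\lambda .$$

Lemma 7(i) gives $\nu(\omega)\le C\lambda_\omega^{d/2}\le Cf_d(\omega)$.

*Lower bound.* Tile $\mathbb Z^d$ by cubes of $3^d$ sites. Call a cube *lined* if its shell, the cube without its center, is completely open. The shell is connected. Whether the center is attached to it therefore has no effect on the connections between other sites. These attachments are independent trials, with a success probability strictly between zero and one.

Write each trial as a mixture of a fair coin and a fixed outcome, and condition on everything that determines $\xi$ except the fair coins. Then

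$$\xi=\xi^0+\Sigma,\qquad\Sigma=\tfrac12\sum_{x\in I}\sigma_x\delta_x ,\tag{5.4}$$

with $\xi^0$ fixed and independent fair signs $\sigma_x$. Here $I$ consists of the centers that received a fair coin and whose shell is open and lies in $\mathcal C$. By the FKG inequality, $I$ has positive mean density. So $|I\cap\Lambda|\ge c|\Lambda|$ with probability at least $c$. Taking conditional variances in (5.4) also shows that $\kappa^2>0$.

The field $\xi'=\xi^0-\Sigma$ has the same law as $\xi$. By (2.1), for functions supported in $\Lambda$,

$$n_-(-\Delta-\omega\Sigma)\le n_-(-\Delta-\omega\xi)+n_-(-\Delta+\omega\xi').$$

Restricting a function to $\mathcal C$ does not increase its gradient energy, and it preserves the term containing $\xi$. Hence the expectation of the right side is at most that of (5.1). By Lemma 6 with $b=1$, the expectation of the left side is at least $c|\Lambda|f_d(\omega)$ for large $\Lambda$. This proves Theorem 5(a). ∎

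### D. The amplitude in two dimensions

In $d=2$ the logarithm in $g$ comes from a wide range of length scales, and the short ones contribute little. This allows us to replace the antiferromagnet by a Mattis glass with stiffness $\bar a$ and signs of size $\kappa$.

Put $\lambda=\omega^2\log(1/\omega)$. Fix small numbers $\eta,\gamma,\epsilon>0$ and set $R=\omega^{-\gamma}$. We first let $\omega\to0$, then $\gamma,\epsilon\to0$, and finally $\eta\to0$. Constants without subscripts do not depend on these parameters.

**Step 1: replacing $\xi$ by independent signs.** We construct independent fair signs $\sigma_x$, $x\in\mathbb Z^2$, coupled to the cluster so that for all summable $c$,

$$\Big\|\sum_xc_x(\xi_x-\mathbb E\xi_x-\kappa\sigma_x)\Big\|_{16}\le\epsilon\|c\|+C_\epsilon\|\nabla c\| .\tag{5.5}$$

Tile the lattice by squares of even side $b$. By (5.2) and the Poincaré inequality, replacing $c$ by its tile averages costs at most $Cb\|\nabla c\|$. Next discard the terms $\zeta^j$ with $j>j_0$. From the remaining terms discard the sites within $j_0+2$ of a tile boundary. If $j_0$ and then $b$ are large, these two changes cost an arbitrarily small multiple of $\|c\|$.

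The remaining tile sums are independent, identically distributed and centered. Divided by $b$, they have bounded moments of all orders. By the central limit theorem for finitely dependent fields, they converge as $b\to\infty$ to a Gaussian, wh\
ose variance tends to $\kappa^2$ as $j_0\to\infty$. The tile sums of $\kappa\sigma_x/b$ converge to the Gaussian of variance $\kappa^2$. We may therefore couple the two, independently in each tile, with an arbitrarily small difference in $L^{16}$. The Marcinkiewicz–Zygmund inequality over tiles gives (5.5).

Put $v'=(\lambda-\Delta)^{-1}(\xi-\kappa\sigma)$. In two dimensions $\|\nabla\nabla G_\lambda\|\le C$ and $\|G_\lambda\|^2\le C/\lambda$. By (5.5) and (5.2),

$$\|\nabla v'\|_{16}\le\epsilon\sqrt{g(\lambda)}+C_\epsilon,\qquad\|\lambda v'\|_{4}\le C\sqrt\lambda .$$

Since $\omega\sqrt\lambda=o(\lambda)$, Lemma 7(ii) on the full lattice gives

$$\omega\Big|\sum_x(\xi_x-\kappa\sigma_x)u_x^2\Big|\le\eta\|\nabla u\|^2+\langle u,W_1u\rangle,\qquad\|W_1\|_4\le\big(C\epsilon^2/\eta+o(1)\big)\lambda .\tag{5.6}$$

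**Step 2: comparing the elastic energies.** Let $\Lambda$ have side $\lceil\omega^{-6}\rceil$, and let $\Lambda'$ be the square obtained by adding a margin of width $\lceil\omega^{-2}\rceil$. Let $\Lambda''$ be a concentric square about three times as wide, made of tiles of side $\lceil\sqrt R\rceil$. Put $\mu=R^{-6}$.

By (P1), (P3), (5.2) and (5.3), the following hold together with probability $1-o(\omega^3)$:

- $t_y\le R$ for all $y\in\Lambda'$, where (P3) is used with $\delta=\gamma/4$;
- in each tile of $\Lambda''$, the density of $\mathcal C$ lies between $(1-\eta)\theta$ and $(1+\eta)\theta$;
- $|\pi(x)-x|\le R^{1/4}$ whenever $x$ or $\pi(x)$ lies in $\Lambda'$;
- $|\mu v^\mu|\le R^{-2}$ on $\Lambda''$.

We work on this event. Its complement contributes $o(\lambda|\Lambda|)$ to the mean counts. The Poincaré inequality on the tiles gives, for $u\in\ell^2(\mathbb Z^2)$,

$$\big|\,\|u1_{\mathcal C}\|-\sqrt\theta\,\|u\|\,\big|\le\eta\|u\|+C\sqrt R\,\|\nabla u\|+2\|u1_{\mathbb Z^2\setminus\Lambda''}\| .\tag{5.7}$$

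Define two energies,

$$\mathcal E(\psi)=\langle\psi,(L+\lambda)\psi\rangle\ \text{ on }\mathcal C,\qquad\bar{\mathcal E}(u)=\langle u,(\theta\lambda-\bar a\Delta)u\rangle\ \text{ on }\mathbb Z^2 ,$$

and let $G$ and $\bar G$ be the inverses of the corresponding operators. For $f$ supported in $\mathcal C\cap\Lambda'$, put $u_t=e^{t\mathsf D\Delta}f$. Then

$$\langle f,Gf\rangle=2\int_0^\infty e^{-2\lambda t}\|e^{-tL}f\|^2dt,\qquad\langle f,\bar Gf\rangle=\frac2\theta\int_0^\infty e^{-2\lambda t}\|u_t\|^2dt .$$

The times $t\le R$ contribute $O(R)\|f\|^2$ to both integrals. For $t\ge R$, the Schur test gives

$$\|e^{-tL}f-\theta^{-1}1_{\mathcal C}u_t\|^2\le C_\gamma t^{-1+\gamma/2}\|f\|^2 .$$

Here we use (P3) and the ordinary local limit theorem for $|x-y|\le t$. For $|x-y|>t$ we use the standard bound $e^{-c|x-y|}$ on both heat kernels. The error integrates to at most $C_\gamma R\|f\|^2$.

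Now apply (5.7) to $u_t$. We have $\int\|\nabla u_t\|^2dt\le C\|f\|^2$. By Chebyshev's inequality for the walk, the last term of (5.7) is at most $Ct\omega^{12}\|f\|$, which is negligible. The triangle inequality in $L^2(e^{-2\lambda t}dt)$ therefore gives

$$\big|\langle f,Gf\rangle^{1/2}-\langle f,\bar Gf\rangle^{1/2}\big|\le C\eta\,\langle f,\bar Gf\rangle^{1/2}+C_\gamma\sqrt R\,\|f\| .$$

For small $\omega$ it follows that, as forms on $\ell^2(\mathcal C\cap\Lambda')$,

$$G\le(1+C\eta)\bar G+R^2,\qquad\bar G\le(1+C\eta)G+R^2 .\tag{5.8}$$

Taking the Legendre transform of the first inequality yields

$$\min_u\Big\{\frac{\bar{\mathcal E}(u)}{1+C\eta}+R^{-2}\|(\psi-u)1_{\mathcal C\cap\Lambda'}\|^2\Big\}\le\mathcal E(\psi).$$

The minimizer depends linearly on $\psi$. Multiply it by a cutoff that equals one on $\Lambda$, vanishes outside $\Lambda'$, and has gradient $O(\omega^2)$. Since $\omega^2=o(\sqrt\lambda)$, this increases its energy by at most a factor $1+o(1)$. The second inequality in (5.8) is treated in the same way.

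We obtain two linear maps, $\psi\mapsto u$ and $u\mapsto\psi$, each from functions supported in $\Lambda$ to functions supported in $\Lambda'$. Write $\mathcal E_0$ for the energy of the given function. In both cases,

$$\text{the image has energy at most }(1+C\eta)\mathcal E_0,\qquad\|(\psi-u)1_{\mathcal C}\|^2\le R^2\mathcal E_0 .\tag{5.9}$$

**Step 3: comparing the potential terms.** For a pair $(\psi,u)$ related by either map, define

$$\mathcal V(\psi)=\lambda\|\psi\|^2+\omega\sum_x\xi_x\psi_x^2,\qquad\bar{\mathcal V}(u)=\theta\lambda\|u\|^2+\omega\kappa\sum_x\sigma_xu_x^2 .$$

By (5.7) and (5.9), the first terms of these two forms differ by at most $C\eta\mathcal E_0$. In view of (5.6), it remains to estimate

$$\omega\sum_x\xi_x\big(\psi(\pi(x))^2-u_x^2\big).$$

Substitute $\xi=-\Delta v^\mu+\mu v^\mu$. We have $g(\mu)\le C\gamma\log(1/\omega)$. By Lemma 7(ii) and (5.3), the part containing $\Delta v^\mu$ is at most

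$$C\eta\mathcal E_0+\langle\psi,W_2\psi\rangle+\langle u,W_3u\rangle,\qquad\|W_2\|_4+\|W_3\|_4\le C\gamma\lambda/\eta .$$

For the other part, the bound on $|\pi(x)-x|$ and (5.9) give

$$\|\psi\circ\pi-u\|\le CR^{5/4}\mathcal E_0^{1/2},\qquad\|\psi\circ\pi\|+\|u\|\le CR^{1/4}\lambda^{-1/2}\mathcal E_0^{1/2}.$$

That part is therefore at most $C\omega R^{-2}R^{3/2}\lambda^{-1/2}\mathcal E_0=o(\mathcal E_0)$.

By Lemma 7(i), each of the three forms $W_1,W_2,W_3$ is bounded by $C\eta\mathcal E_0$ on a subspace of small codimension. Thus, for each of the two maps,

$$|\mathcal V(\psi)-\bar{\mathcal V}(u)|\le C\eta\mathcal E_0\tag{5.10}$$

on a subspace of codimension at most $r$, where

$$\mathbb E\,r\le C\eta^{-4}\big(\gamma+\epsilon^2+o(1)\big)^2\lambda|\Lambda| .$$

**Step 4: counting.** The form $\mathcal E-\mathcal V$ is $L-\omega\xi$. By (5.9) and (5.10),

$$n_-\big((\mathcal E-\mathcal V)_\Lambda\big)\le n_-\Big(\big((1-C\eta)\bar{\mathcal E}-\bar{\mathcal V}\big)_{\Lambda'}\Big)+r,$$

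$$n_-\Big(\big((1+C\eta)\bar{\mathcal E}-\bar{\mathcal V}\big)_\Lambda\Big)\le n_-\big((\mathcal E-\mathcal V)_{\Lambda'}\big)+r .$$

The comparison forms are positive multiples of

$$-\Delta+t\lambda_{\omega'}-\omega'\sigma,\qquad\omega'=\frac{\kappa\,\omega}{(1\pm C\eta)\bar a},\qquad t=O(\eta).$$

This is one of the two scalar components of the Mattis problem. By (3.3) and Sect. III C, its mean number of negative eigenvalues per site is

$$\big(1+O(\eta)+o(1)\big)\,\frac{\kappa^2\lambda}{8\pi^2\bar a^2}.$$

The finite-volume errors are $O(\omega^6)$, and $|\Lambda'|/|\Lambda|\to1$. The same argument applies to $L+\omega\xi$. Adding the two contributions in (5.1), and taking the limits in the stated order, proves (1.8). ∎
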